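# Tensor decompositions with block-Hankel factors of unrestricted length: the minimal number of inputs is not computable

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fourth-order cumulant of a convolutive mixture of i.i.d. inputs is a sum of Hankel-structured tensors, one for each input. We study the smallest number of inputs that explains a given cumulant when the filter order is unrestricted and the kurtoses may have either sign. We prove that no algorithm computes this number from exact rational data, or approximates it within a fixed additive error. This remains true for a fixed, large number of outputs and for cumulants generated by two-tap filters. The competing filters may be real or complex, and of finite length or exponentially decaying. More precisely, every recursively enumerable set of integers occurs as the set of parameters, on a line of such cumulants, at which a prescribed number of inputs suffices. It follows that the order of a minimal FIR system has no computable bound. The problem is decidable for memoryless cumulants, and when all kurtoses are required to have the same sign.**

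***Index Terms*—tensors, blind system identification, block-Hankel structure, higher-order statistics, model order selection, tensor rank, undecidability.**

## I. Introduction

Blind system identification (BSI) recovers a linear system from its outputs alone. For independent non-Gaussian inputs, fourth-order cumulants turn this task into a structured tensor decomposition [1]–[4]. Van Eeghem, Sørensen and De Lathauwer [1] call the minimal number of terms in this decomposition the Hankel constrained rank. For finite impulse response (FIR) systems of a given order, they obtain checkable conditions that certify this rank and the uniqueness of the decomposition, also with more inputs than outputs.

In a fully blind problem, neither the number of inputs nor the order is known. One would like to find the system with the fewest inputs that explains the cumulant. There are good reasons to expect that this can be done. For second-order statistics, the answer is the rank of the spectral density [5]. With a single input, the order can be read off from the last nonzero lag of the cumulant, which underlies order determination methods such as [6]. For each fixed order, the question is a finite system of real polynomial equations and is therefore decidable.

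Our first contribution shows that the fully blind problem has no algorithmic solution. When the order is unrestricted and kurtoses of both signs are allowed, the minimal number of inputs is not computable from the exact fourth-order cumulant. This already happens for cumulants of two-tap systems, and allowing stable rational filters does not help.

Our second contribution concerns the order. A cumulant that vanishes beyond lag one can have minimal FIR realizations whose order exceeds any prescribed computable function of the data. We also observe that the phenomenon disappears for memoryless cumulants and for kurtoses of one sign.

Ordinary tensor rank is NP-hard [7], [8]. Over the reals it is complete for the existential theory of the reals [9], [10], and in particular decidable. Shitov [10] proved that rank over an integral domain is as hard as solving polynomial equations in that domain, so it is undecidable over $\mathbb Z$. That result does not cover cumulants, whose taps are arbitrary real numbers and whose four factors depend on different frequencies. Undecidability is also known for positivity of translation-invariant decompositions [11]. To our knowledge, it has not been shown before for a realization problem in higher-order statistics.

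Three earlier ideas enter the proof. The encoding of integer arithmetic by monomials modulo powers of $z-1$ is due to Dong [12]. The substitution method goes back to [13], see also [7]. Simulating arbitrary slices by rank-1 slices of a cloned tensor is an idea of Shitov [14]. We give a new construction for the last step, which respects symmetry and shift invariance and keeps track of poles. The other main new step shows that a nearly minimal decomposition forces certain filters to act as pure delays.

The results are worst-case statements about exact data, and the number of outputs in the construction is very large. Only the fourth-order cumulant is prescribed, as in [1].

The rest of this section fixes notation and recalls three known results. Section II states the main theorem. Sections III and IV prove it, and Section V gives consequences and decidable cases.

### A. Notation

A *filter* is a column vector $\mathbf h(z)=\sum_l \mathbf h(l)z^l$. An FIR filter has order at most $L$ if its nonzero taps lie in $L+1$ consecutive positions. Let $\mathcal O$ be the ring of functions holomorphic near the unit circle, that is, of Laurent series with exponentially decaying coefficients. Let $\mathcal M$ be its field of fractions. A function in $\mathcal M$ is *regular* if it has no pole at $z=1$.

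Fourth-order tensors are functions on
$$\Omega=\{(z_1,z_2,z_3,z_4):\ |z_i|=1,\ z_1z_2z_3z_4=1\}.$$
Their entries lie in the fraction field $\mathbb F$ of the complex-valued real-analytic functions on $\Omega$. The functions in $\mathcal M$ of the variable $z_1$ form a subfield $\mathbb F_1$. A *term* is a tensor
$$\mathbf u^{(1)}(z_1)\otimes\mathbf u^{(2)}(z_2)\otimes\mathbf u^{(3)}(z_3)\otimes\mathbf u^{(4)}(z_4).$$
A vector in mode $i$ is always evaluated at $z_i$, and we often omit the argument. We identify an output with its standard basis vector.

A *cubic* is a rational linear combination of cubes $\mathbf u^{\otimes3}=\mathbf u(x_1)\otimes\mathbf u(x_2)\otimes\mathbf u(x_3)$ of FIR filters with rational taps. Cubics are called *free* if no nontrivial complex linear combination of them vanishes on $x_1x_2x_3=1$.

We write $g\otimes_i\mathbf m$ for the tensor with $\mathbf m$ in mode $i$ and the cubic $g$ in the other three modes, and put $g\cdot\mathbf m=\sum_{i=1}^4g\otimes_i\mathbf m$. For arbitrary filters $\mathbf u,\mathbf m$, the following identities hold on $\Omega$:
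$$\mathbf u^{\otimes3}\cdot\mathbf m=\tfrac23\big[(\mathbf u+\mathbf m)^{\otimes4}-(\mathbf u-\mathbf m)^{\otimes4}\big]-\tfrac1{12}\big[(\mathbf u+2\mathbf m)^{\otimes4}-(\mathbf u-2\mathbf m)^{\otimes4}\big],\tag{1}$$
$$\mathbf u^{\otimes3}\cdot\mathbf m+\mathbf m^{\otimes3}\cdot\mathbf u=\tfrac12\big[(\mathbf u+\mathbf m)^{\otimes4}-(\mathbf u-\mathbf m)^{\otimes4}\big],\tag{2}$$
$$(z^{-n}\mathbf u)^{\otimes3}\otimes_i\mathbf m=\mathbf u^{\otimes3}\otimes_i(z^n\mathbf m).\tag{3}$$

### B. Three known results

**Theorem I.1** (Davis, Putnam, Robinson, Matiyasevich [15]). *For every recursively enumerable set $D\subseteq\mathbb Z$, one can compute an integer polynomial $Q$ such that an integer $\theta$ lies in $D$ if and only if $Q(\theta,\mathbf x)=0$ has an integer solution $\mathbf x$.*

**Theorem I.2** (Tarski, see [16]). *It is decidable whether a system of polynomial equations and inequalities with real algebraic coefficients has a real solution. If it has one, a real algebraic solution can be computed.*

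A finite family of vectors *splits* if it can be partitioned into two nonempty subfamilies whose spans intersect only in zero. We need the two-factor case of the splitting theorem of Lovitz and Petrov.

**Theorem I.3** ([17]). *Over any field, a nonempty finite family of nonzero matrices $\mathbf x_j\otimes\mathbf y_j$ that does not split satisfies*
$$\dim\operatorname{span}\{\mathbf x_j\otimes\mathbf y_j\}\ \ge\ \dim\operatorname{span}\{\mathbf x_j\}+\dim\operatorname{span}\{\mathbf y_j\}-1 .$$

## II. Blind System Identification with Unknown Order

Consider $M$ outputs
$$\mathbf y(n)=\sum_{r=1}^R\sum_l\mathbf h_r(l)s_r(n-l)+\mathbf v(n).$$
The inputs $s_r$ are mutually independent, i.i.d. and of zero mean, with fourth-order cumulants (kurtoses) $\gamma_r\ne0$. The noise $\mathbf v$ is Gaussian and independent of the inputs. Every nonzero real $\gamma_r$ is attained by a scaled binary or Laplace variable. As in [1], the output cumulant is
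$$c_{m_1m_2m_3m_4}(l_1,l_2,l_3)=\sum_r\gamma_r\sum_l h_{m_1r}(l)^*h_{m_2r}(l+l_1)h_{m_3r}(l+l_2)^*h_{m_4r}(l+l_3).\tag{4}$$
Multiplying by $z_2^{l_1}z_3^{l_2}z_4^{l_3}$ and summing over the lags gives the trispectrum
$$\mathcal T=\sum_{r=1}^R\gamma_r\,\bar{\mathbf h}_r(z_1)\otimes\mathbf h_r(z_2)\otimes\bar{\mathbf h}_r(z_3)\otimes\mathbf h_r(z_4)\quad\text{on }\Omega,\tag{5}$$
where $\bar{\mathbf h}$ has conjugated taps. We identify the cumulant with $\mathcal T$, and call it rational if the numbers (4) are rational. Each summand of (5) is one Hankel-structured tensor of [1]. For real filters it equals $\gamma_r\mathbf h_r^{\otimes4}$.

Let $\operatorname{rk}(\mathcal T)$ be the smallest number of inputs of a real FIR system, of any order, with cumulant $\mathcal T$. Let $\operatorname{rk}_{\mathcal O}(\mathcal T)$ and $\operatorname{rk}_{\mathcal M}(\mathcal T)$ be the smallest numbers of terms that sum to $\mathcal T$, with four unrelated factors over $\mathcal O$ and $\mathcal M$, respectively.

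The minimal number of inputs of a complex FIR system, a stable rational system, or a system with exponentially decaying filters lies between $\operatorname{rk}_{\mathcal O}$ and $\operatorname{rk}$. The following theorem therefore covers all these models at once.

**Theorem II.1.** *Let $D\subseteq\mathbb Z$ be recursively enumerable and let $\Delta\ge0$ be an integer. One can compute integers $M,R$ and rational tensors $\mathcal T_0,\mathcal T_1$ with the following properties. For every real $\theta$, the tensor $\mathcal T(\theta)=\mathcal T_0+\theta\mathcal T_1$ is the cumulant of a real FIR system with $M$ outputs and order at most one, and*
$$\begin{cases}\operatorname{rk}(\mathcal T(\theta))\le R&\text{if }\theta\in D,\\[2pt] \operatorname{rk}_{\mathcal O}(\mathcal T(\theta))>R+\Delta&\text{if }\theta\notin D.\end{cases}$$

The proof has two parts. Section III reduces to a rank problem in which some filters may be chosen freely, provided that they are regular. Section IV constructs such a problem that encodes $D$. The saving that drives the construction is visible in (1) and (2): four inputs can be replaced by two if the extra tensor $\mathbf m^{\otimes3}\cdot\mathbf u$ comes at no cost. We arrange that this happens for pure delays.

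## III. Adjoining Freely Chosen Filters

**Proposition III.1.** *Let $g_k=\sum_{\rho=1}^Pc_{k\rho}\mathbf u_\rho^{\otimes3}$, $k=1,\dots,H$, be free cubics on $M_0$ outputs, where each $\mathbf u_\rho$ contains only the powers $z^{-1}$ and $z^0$. Let $E\ge0$ be an integer. One can compute an integer $J$, a constant 0–1 matrix $\mathbf C$ with $M_0$ columns, and a rational cumulant $\mathcal W$ of a real system of order at most one, with the following property. For every cumulant $\mathcal F$ of a real FIR system with $M_0$ outputs, the tensor $\mathcal T=\mathbf C^{\otimes4}\mathcal F+\mathcal W$ satisfies:*

*(a) For all real FIR filters $\mathbf m_k$,*
$$\operatorname{rk}(\mathcal T)\le4J+\operatorname{rk}\Big(\mathcal F+\sum_kg_k\cdot\mathbf m_k\Big).$$

*(b) If $\operatorname{rk}_{\mathcal O}(\mathcal T)\le4J+E$, then there are regular vectors $\mathbf m_k^{(i)}\in\mathcal M^{M_0}$ such that*
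$$\operatorname{rk}_{\mathcal M}\Big(\mathcal F+\sum_{k,i}g_k\otimes_i\mathbf m_k^{(i)}\Big)\le E.$$

*Proof.* The vectors $\mathbf c_k=(c_{k\rho})_\rho$ are linearly independent, because the $g_k$ are free. Choose rational vectors $\mathbf y_1,\dots,\mathbf y_P$ whose linear relations are exactly the span of the $\mathbf c_k$.

Choose $n$ with $\binom n4>4nEM_0$, and take $n$ copies of the original outputs. For $S\subseteq[n]=\{1,\dots,n\}$, let $\mathbf u^S$ be the sum of the copies of $\mathbf u$ indexed by $S$. We use the same notation for tensors, and $\mathbf C$ is the map $\mathbf u\mapsto\mathbf u^{[n]}$.

For each $S$ with $1\le|S|\le3$, add *private* outputs: one output $\mathbf t_S$, and a block $Y_S$ that carries copies $\mathbf y_{\rho,S}$ of the vectors $\mathbf y_\rho$. Define
$$\boldsymbol\ell_{S,\rho,\tau}=\mathbf t_S+\tau\,\mathbf u_\rho^S+\tau^3\mathbf y_{\rho,S},\qquad\tau=0,1,\dots,9.$$
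Among these filters, choose $\boldsymbol\ell_1,\dots,\boldsymbol\ell_J$ whose cubes form a basis of the rational span of all their cubes. Denote the labels of $\boldsymbol\ell_j$ by $(S_j,\rho_j,\tau_j)$.

Let $Z$ be the space of all outputs so far. Add outputs $\mathbf w_1,\dots,\mathbf w_J$ and put
$$\mathcal W=\sum_{j=1}^J\boldsymbol\ell_j^{\otimes3}\cdot\mathbf w_j .$$
By (1), this is the cumulant of a real system of order at most one.

*Step 1: the upper bound.* The cube of $\boldsymbol\ell_{S,\rho,\tau}$ is a polynomial in $\tau$ of degree at most 9. Its coefficient of $\tau^3$ is $(\mathbf u_\rho^S)^{\otimes3}$ plus the three arrangements of $\mathbf t_S\otimes\mathbf t_S\otimes\mathbf y_{\rho,S}$. By interpolation, this coefficient lies in the span of the $\boldsymbol\ell_j^{\otimes3}$. Since $\sum_\rho c_{k\rho}\mathbf y_\rho=\mathbf 0$, so does $g_k^S$.

Every block of $g_k^{[n]}$ involves at most three copies. By inclusion–exclusion, $g_k^{[n]}$ is thus a linear combination of the $g_k^S$ with $|S|\le3$. Hence $g_k^{[n]}=\sum_j\kappa_{kj}\boldsymbol\ell_j^{\otimes3}$ with rational $\kappa_{kj}$, and
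$$\mathcal T=\Big(\mathcal F+\sum_kg_k\cdot\mathbf m_k\Big)^{[n]}+\sum_j\boldsymbol\ell_j^{\otimes3}\cdot\Big(\mathbf w_j-\sum_k\kappa_{kj}\mathbf m_k^{[n]}\Big).$$
Now (1) gives (a).

*Step 2: the cubes $\boldsymbol\ell_j^{\otimes3}$ are free.* Suppose that $\sum_j\kappa_j\boldsymbol\ell_j^{\otimes3}$ vanishes on $x_1x_2x_3=1$. An entry with a private index depends on at most two of the variables, so it vanishes identically. The entries $(\mathbf t_S,\mathbf t_S,Y_S)$ give
$$\sum_{j:S_j=S}\kappa_j\tau_j^3\,\mathbf y_{\rho_j}=\mathbf 0 .$$
Therefore $G_S=\sum_{j:S_j=S}\kappa_j\tau_j^3\mathbf u_{\rho_j}^{\otimes3}$ is a linear combination of the $g_k$.

A block without private indices, whose copy indices form the set $S$, equals $\sum_{S'\supseteq S}G_{S'}$. By downward induction on $|S|$, each $G_S$ vanishes on $x_1x_2x_3=1$. Since the $g_k$ are free, $G_S=0$ identically. Thus $\sum_j\kappa_j\boldsymbol\ell_j^{\otimes3}=0$ identically, and all $\kappa_j$ are zero.

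*Step 3: substitution without poles at 1.* Assume that $\mathcal T$ is a sum of at most $4J+E$ terms over $\mathcal O$. We treat the modes $i=1,\dots,4$ in turn. When mode $i$ is reached, its factors are still the original holomorphic ones, and the slice at $\mathbf w_j$ in this mode is still $\boldsymbol\ell_j^{\otimes3}$.

The $\mathbf w$-parts of the mode-$i$ factors, evaluated at $z_i=1$, span $\mathbb C^J$. Otherwise a nontrivial combination of the $\boldsymbol\ell_j^{\otimes3}$ would vanish on $x_1x_2x_3=1$ outside the poles of the other factors. By continuity it would vanish on all of $x_1x_2x_3=1$, contradicting Step 2.

Choose $J$ factors whose $\mathbf w$-parts form a basis at $z_i=1$, and apply in mode $i$ the projection onto $Z$ along their span. This projection is a regular matrix over $\mathcal M$ in the variable $z_i$. It removes $J$ terms and sends $\mathbf w_j$ to a regular vector $\boldsymbol\lambda_j^{(i)}$. After the four modes,
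$$\mathcal T'=\mathcal F^{[n]}+\sum_{j,i}\boldsymbol\ell_j^{\otimes3}\otimes_i\boldsymbol\lambda_j^{(i)}$$
is a sum of at most $E$ terms over $\mathcal M$.

*Step 4: choosing four copies.* Fix a mode $i$, a copy $p\in[n]$ and an output $\xi$ in that copy. Take the slice of $\mathcal T'$ at $\xi$ in mode $i$. Restrict the other modes to the private outputs of the triples $S$ that do not contain $p$.

No $\boldsymbol\ell_j$ is nonzero both at $\xi$ and at one of these private outputs. Hence only the summands with $\boldsymbol\lambda_j^{(i)}$ in mode $i$ survive. The result is block diagonal, with one block for each triple. Its unfoldings have rank at most $E$ over $\mathbb F$, so at most $E$ blocks are nonzero.

Call $S$ *bad* for $(i,p)$ if its block is nonzero for some $\xi$ in copy $p$. There are at most $4nEM_0$ bad combinations $(i,p,S)$. We can therefore choose $p_1<p_2<p_3<p_4$ such that, for each $i$, the triple $S^{(i)}=\{p_k:k\ne i\}$ is not bad for $(i,p_i)$.

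Restrict mode $i$ of $\mathcal T'$ to copy $p_i$, for every $i$. The summand $\boldsymbol\ell_j^{\otimes3}\otimes_i\boldsymbol\lambda_j^{(i)}$ can survive only if $S_j=S^{(i)}$. We obtain
$$\mathcal F+\sum_{\rho,i}\mathbf u_\rho^{\otimes3}\otimes_i\boldsymbol\nu_\rho^{(i)},\qquad\boldsymbol\nu_\rho^{(i)}=\sum_{j:\,S_j=S^{(i)},\ \rho_j=\rho}\tau_j^3\,\boldsymbol\lambda_j^{(i)}\big|_{\text{copy }p_i}.$$
Because $S^{(i)}$ is not bad, the $(\mathbf t,\mathbf t,Y)$ entries of its blocks give $\sum_\rho\mathbf y_\rho\otimes\boldsymbol\nu_\rho^{(i)}=\mathbf 0$. Hence $\boldsymbol\nu_\rho^{(i)}=\sum_kc_{k\rho}\mathbf m_k^{(i)}$, where the $\mathbf m_k^{(i)}$ are constant linear combinations of the $\boldsymbol\nu_\rho^{(i)}$. These vectors are regular, which proves (b). □

## IV. Integer Arithmetic in a Structured Decomposition

### A. Linear equations in pure delays

The next lemma is a first-order variant of Dong's encoding [12].

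**Lemma IV.1.** *Given $D$, one can compute integers $1\le K_0\le K$ and a finite linear system*
$$\sum_{v=1}^KA_{lv}(z)\,\mu_v(z)=f_l(\theta),\qquad l=1,2,\dots,\tag{6}$$
*where $A_{lv}=A^0_{lv}+zA^1_{lv}$ and $f_l=f_l^0+\theta f_l^1$ have integer coefficients, with the following properties for real $\theta$.*

1. *For every $v\le K_0$, one of the equations has the form $\mu_v-(z-1)\mu_{v'}=1$.*
2. *If $\theta\in D$, there is a solution in real Laurent polynomials with $\mu_v=z^{n_v}$, $n_v\in\mathbb Z$, for all $v\le K_0$.*
3. *If there is a regular solution over $\mathcal M$ with $\mu_v=z^{n_v}$, $n_v\in\mathbb Z$, for all $v\le K_0$, then $\theta\in D$.*

*Proof.* Use Theorem I.1 and introduce auxiliary variables. Then $\theta\in D$ is equivalent to the solvability, in integers $n_1,\dots,n_{K_0}$, of a system of two kinds of constraints:

- $n_v=c$, where $c$ is an integer or $\theta$;
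- $(n_u,n_w)=(n_x+n_y,\ n_xn_y)$.

For each variable, introduce unknowns $\mu_v,\pi_v$ and the equation $\mu_v-(z-1)\pi_v=1$. If $\mu_v=z^{n_v}$, then $\pi_v$ is a Laurent polynomial with $\pi_v(1)=n_v$.

For a constraint of the first kind, add a new unknown $\sigma$ and the equation $\pi_v-(z-1)\sigma=c$. Then $\sigma$ is regular if and only if $n_v=c$.

For a constraint of the second kind, add new unknowns $\sigma,\sigma'$ and the equations
$$\pi_u-\pi_x-\pi_y=(z-1)\sigma,\qquad\sigma-\pi_w=(z-1)\sigma' .$$
Here $\sigma$ is regular if and only if $n_u=n_x+n_y$. In that case $\sigma=\pi_x\pi_y$, so $\sigma'$ is regular if and only if $n_w=n_xn_y$.

Each auxiliary unknown is a Laurent polynomial divided by a power of $z-1$. If it is regular, it is therefore a Laurent polynomial. Number the auxiliary unknowns as $\mu_{K_0+1},\dots,\mu_K$. □

### B. The construction

Put $s=\max(\Delta,\,11000K^2)$. Choose $\binom{s+2}3$ vectors $\mathbf u_\rho\in\mathbb Q^s$, with coordinates $u_{\rho t}$, whose cubes form a basis of $\operatorname{Sym}^3(\mathbb Q^s)$. Set
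$$N=K_0\binom{s+2}3,\qquad E=2N+4Ks+\Delta .$$
We use four groups of outputs:

- $\mathbf a_r$, for the $N$ pairs $r=(v,\rho)$ with $v\le K_0$;
- $\mathbf b_1,\dots,\mathbf b_s$, whose span we identify with $\mathbb C^s$, so that $\mathbf u_\rho=\sum_tu_{\rho t}\mathbf b_t$;
- $\mathbf d_{ltc}$, for each equation $l$ of (6), $t\le s$ and $c\le E+2$;
- $\mathbf e_{vt}$, for $v\le K$ and $t\le s$.

The cubics are the $\mathbf u_\rho^{\otimes3}$ together with
$$g_{vt}=\mathbf e_{vt}^{\otimes3}+\sum_\rho u_{\rho t}\,\mathbf a_{(v,\rho)}^{\otimes3}+\sum_{l,c}\Big(A^0_{lv}\mathbf d_{ltc}^{\otimes3}+A^1_{lv}(z^{-1}\mathbf d_{ltc})^{\otimes3}\Big),$$
where the sum over $\rho$ is omitted for $v>K_0$. The $\mathbf e$-entries and $\mathbf b$-entries show that these cubics are free. Let
$$\mathcal F_\theta=-\sum_{l,t,c}f_l(\theta)\,\mathbf d_{ltc}^{\otimes3}\cdot\mathbf b_t .$$
By (1), this is the cumulant of a memoryless real system.

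For vectors $\mathbf m_{vt}^{(i)},\mathbf n_\rho^{(i)}$ over $\mathcal M$, consider
$$\mathcal S=\mathcal F_\theta+\sum_{v,t,i}g_{vt}\otimes_i\mathbf m_{vt}^{(i)}+\sum_{\rho,i}\mathbf u_\rho^{\otimes3}\otimes_i\mathbf n_\rho^{(i)} .$$
By (3),
$$\mathcal S=\sum_i\Big[\sum_r\mathbf a_r^{\otimes3}\otimes_i\mathbf q_r^{(i)}+\sum_{l,t,c}\mathbf d_{ltc}^{\otimes3}\otimes_i\boldsymbol\varepsilon_{lt}^{(i)}+\sum_{v,t}\mathbf e_{vt}^{\otimes3}\otimes_i\mathbf m_{vt}^{(i)}+\sum_\rho\mathbf u_\rho^{\otimes3}\otimes_i\mathbf n_\rho^{(i)}\Big],\tag{7}$$
where
$$\mathbf q_{(v,\rho)}^{(i)}=\sum_tu_{\rho t}\mathbf m_{vt}^{(i)},\qquad\boldsymbol\varepsilon_{lt}^{(i)}=\sum_vA_{lv}\mathbf m_{vt}^{(i)}-f_l(\theta)\mathbf b_t .$$

**Lemma IV.2.** *If $\theta\in D$, there are real FIR filters $\mathbf m_{vt},\mathbf n_\rho$, the same in all modes, for which $\operatorname{rk}(\mathcal S)\le2N+4Ks$.*

*Proof.* Take the solution from Lemma IV.1(2). Put $\mathbf m_{vt}=\mu_v\mathbf b_t$ and $\mathbf n_\rho=\sum_{v\le K_0}z^{-n_v}\mathbf a_{(v,\rho)}$. Then $\boldsymbol\varepsilon_{lt}=\mathbf 0$ and $\mathbf q_{(v,\rho)}=z^{n_v}\mathbf u_\rho$. By (3),
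$$\mathcal S=\sum_r\big(\mathbf a_r^{\otimes3}\cdot\mathbf q_r+\mathbf q_r^{\otimes3}\cdot\mathbf a_r\big)+\sum_{v,t}\mathbf e_{vt}^{\otimes3}\cdot\mathbf m_{vt}.$$
Apply (2) to the first sum and (1) to the second. □

### C. Nearly minimal decompositions force pure delays

**Proposition IV.3.** *If the vectors $\mathbf m_{vt}^{(i)}$ are regular and $\operatorname{rk}_{\mathcal M}(\mathcal S)\le E$, then $\theta\in D$.*

*Proof. Step 1: the linear system holds.* Suppose that $\boldsymbol\varepsilon_{lt}^{(i)}$ has a nonzero coordinate at some output $\xi$. Take the slice of (7) at $\xi$ in mode $i$, and restrict the other modes to those outputs $\mathbf d_{lt1},\dots,\mathbf d_{lt,E+2}$ that differ from $\xi$.

No vector that is cubed in (7) is nonzero both at $\xi$ and at one of these outputs. The result is therefore a diagonal tensor with at least $E+1$ nonzero entries. This is impossible, so all $\boldsymbol\varepsilon_{lt}^{(i)}$ vanish.

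Let $\mathbf P_v^{(i)}$ be the regular $s\times s$ matrix whose $t$th column is the $\mathbf b$-part of $\mathbf m_{vt}^{(i)}$. Using also Lemma IV.1(1), we get
$$\sum_vA_{lv}\mathbf P_v^{(i)}=f_l(\theta)\mathbf I_s,\qquad\mathbf P_v^{(i)}(1)=\mathbf I_s\quad(v\le K_0).\tag{8}$$

*Step 2: removing unwanted components.* The $\mathbf a$-parts of all $\mathbf m_{vt}^{(i)}$ span a space of dimension at most $4Ks$ over $\mathcal M$. Choose a set $I$ of $N'\ge N-4Ks$ indices such that the $\mathbf a_r$, $r\in I$, span a complement of it in the $\mathbf a$-space.

In every mode, apply the projection that annihilates this space and all $\mathbf d$- and $\mathbf e$-outputs, and that fixes the $\mathbf b_t$ and the $\mathbf a_r$ with $r\in I$. Then subtract the at most $16Ks$ terms of the first sum in (7) with $r\notin I$. Keeping the names $\mathbf q,\mathbf n$ for the projected vectors, we obtain
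$$\mathcal S'=\sum_{r\in I}\sum_i\mathbf a_r^{\otimes3}\otimes_i\mathbf q_r^{(i)}+\sum_{\rho,i}\mathbf u_\rho^{\otimes3}\otimes_i\mathbf n_\rho^{(i)},\qquad\mathbf q_{(v,\rho)}^{(i)}=\mathbf P_v^{(i)}\mathbf u_\rho\ne\mathbf 0 .\tag{9}$$
This tensor is a sum of at most $E+16Ks\le2N'+\delta$ terms, where $\delta=29Ks$. Fix such a decomposition. Write the mode-$i$ factor of its $j$th term as $\mathbf x_j^i+\boldsymbol\eta_j^i$, with $\mathbf a$-part $\mathbf x_j^i$ and $\mathbf b$-part $\boldsymbol\eta_j^i$.

*Step 3: the structure of the $\mathbf a$-parts.* For modes $i<k$, let $X_{ik}=\operatorname{span}_{\mathbb F}\{\mathbf x_j^i\otimes\mathbf x_j^k\}_j$. Slicing (9) in the other two modes, at $\mathbf a_r$ and at a suitable $\mathbf b_t$, shows that $X_{ik}$ contains every $\mathbf a_r\otimes\mathbf a_r$ with $r\in I$.

The $(\mathbf a,\mathbf a,\mathbf a,\mathbf a)$ block of (9) is zero. By Sylvester's rank inequality, the dimensions of $X_{ik}$ and of the space for the complementary pair of modes add up to at most $2N'+\delta$. Both are at least $N'$, so $\dim X_{ik}\le N'+\delta$.

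Take the family consisting of the nonzero $\mathbf x_j^i\otimes\mathbf x_j^k$ and all $\mathbf a_r\otimes\mathbf a_r$, $r\in I$. Partition it into subfamilies that do not split and whose spans form a direct sum. Suppose that a subfamily contains $\beta$ of the matrices $\mathbf a_r\otimes\mathbf a_r$ and spans a space of dimension $\beta+\epsilon$. The numbers $\epsilon$ add up to at most $\delta$, and Theorem I.3 gives $\beta\le\epsilon+1$.

If $\epsilon=0$, the subfamily consists of multiples of a single $\mathbf a_r\otimes\mathbf a_r$. If $\epsilon\ge1$, then by Theorem I.3 its left and right factors together span at most $\beta+\epsilon+1\le4\epsilon$ dimensions. Collecting the latter factors over the six pairs of modes gives a subspace $U$ with $\dim_{\mathbb F}U\le24\delta$ such that

$$\text{every }\mathbf x_j^i\otimes\mathbf x_j^k\text{ lies in }U\otimes U\text{ or is a multiple of some }\mathbf a_r\otimes\mathbf a_r.\tag{10}$$

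Call $r\in I$ *good* if $\mathbf a_r\notin U$. At most $24\delta$ indices in $I$ are not good. A term is *attached* to a good $r$ if two of its $\mathbf a$-parts are nonzero multiples of $\mathbf a_r$. By (10), all its $\mathbf a$-parts then have the form $\mathbf x_j^i=\alpha_j^i\mathbf a_r$. A term that is attached to no good index is *loose*. For a loose term, all products $\mathbf x_j^i\otimes\mathbf x_j^k$ lie in $U\otimes U$.

*Step 4: most indices have exactly two attached terms.* Let $r$ be good, and let $\Lambda$ be a set of at least two modes. Choose an $\mathbb F$-linear functional on the $\mathbf a$-space that vanishes on $U$ and equals 1 on $\mathbf a_r$. Apply it in one mode of $\Lambda$. Take the coordinate at $\mathbf a_r$ in the other modes of $\Lambda$, and take $\mathbf b$-parts in the modes outside $\Lambda$.

This annihilates the loose terms and the terms attached to other indices. Comparison with (9) gives
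$$\sum_{j\text{ attached to }r}\ \prod_{k\in\Lambda}\alpha_j^k\ \bigotimes_{k\notin\Lambda}\boldsymbol\eta_j^k=\begin{cases}\mathbf q_r^{(i)}&\text{if }\Lambda\text{ omits only mode }i,\\ 0&\text{if }|\Lambda|=2\text{ or }4.\end{cases}\tag{11}$$

Suppose that at most two terms are attached to $r$. A term with some $\alpha_j^k=0$ contributes to at most one of the four nonzero right-hand sides. Hence one term has all $\alpha_j^k\ne0$. The equation with $|\Lambda|=4$ then shows that there are exactly two terms, with products $\prod_k\alpha_j^k$ equal to $\Gamma$ and $-\Gamma$ for some $\Gamma\neq0$.

Let $\boldsymbol\phi_i$ and $\boldsymbol\psi_i$ be the vectors $\boldsymbol\eta_j^i/\alpha_j^i$ of these two terms. They depend on $z_i$ only. Equation (11) reads
$$\Gamma(\boldsymbol\phi_i-\boldsymbol\psi_i)=\mathbf q_r^{(i)},\qquad\boldsymbol\phi_i\otimes\boldsymbol\phi_k=\boldsymbol\psi_i\otimes\boldsymbol\psi_k\quad(i\ne k).$$
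The second relation is equivalent to
$$(\boldsymbol\phi_i+\boldsymbol\psi_i)\otimes(\boldsymbol\phi_k-\boldsymbol\psi_k)+(\boldsymbol\phi_i-\boldsymbol\psi_i)\otimes(\boldsymbol\phi_k+\boldsymbol\psi_k)=0 .$$
Since the differences are nonzero, $\boldsymbol\phi_i+\boldsymbol\psi_i=\chi_i(\boldsymbol\phi_i-\boldsymbol\psi_i)$ for scalars with $\chi_i+\chi_k=0$ whenever $i\neq k$. Thus all $\chi_i$ vanish, and $\mathbf q_r^{(i)}=2\Gamma\boldsymbol\phi_i$. Taking $i=1$ shows that $\Gamma\in\mathbb F_1$.

Consequently, the contribution of the two terms to the $(\mathbf a_r,\mathbf b,\mathbf b,\mathbf b)$ block is
$$\frac1{4\Gamma^2}\ \mathbf q_r^{(2)}\otimes\mathbf q_r^{(3)}\otimes\mathbf q_r^{(4)},\qquad\Gamma\in\mathbb F_1\setminus\{0\}.\tag{12}$$

We have shown that every good index has at least two attached terms. There are at least $N'-24\delta$ good indices and at most $2N'+\delta$ terms. So there are at most $49\delta$ loose terms, and at most $49\delta$ good indices with more than two terms. Hence (12) applies to all but at most $4Ks+24\delta+49\delta\le74\delta$ of the $N$ indices $r$.

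*Step 5: most cubics are mapped to functions of $z_1$.* Let $\Sigma=\operatorname{Sym}^3(\mathbb F_1^s)$. By (9), the $(\mathbf a_r,\mathbf b,\mathbf b,\mathbf b)$ block of $\mathcal S'$ lies in $\Sigma$. Terms attached to other indices do not contribute to it.

The contribution of the loose terms lies in the $\mathbb F_1$-span $\Phi$ of their products $\boldsymbol\eta_j^2\otimes\boldsymbol\eta_j^3\otimes\boldsymbol\eta_j^4$, and $\dim_{\mathbb F_1}\Phi\le49\delta$. For $v\le K_0$, put
$$\boldsymbol\Pi_v=\mathbf P_v^{(2)}(z_2)\otimes\mathbf P_v^{(3)}(z_3)\otimes\mathbf P_v^{(4)}(z_4).$$
By (12), $\boldsymbol\Pi_v\mathbf u_\rho^{\otimes3}\in\Sigma+\Phi$ for all but at most $74\delta$ values of $\rho$. Since the $\mathbf u_\rho^{\otimes3}$ form a basis of $\Sigma$, the $\mathbb F_1$-subspace $\{\mathcal Q\in\Sigma:\boldsymbol\Pi_v\mathcal Q\in\Sigma\}$ has codimension at most $123\delta$.

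Choose bases of these subspaces. Fix a value $z_1=\zeta$ at which the basis elements and their images are finite and each basis remains independent. We obtain complex subspaces $V_v\subseteq\operatorname{Sym}^3(\mathbb C^s)$ of codimension at most $123\delta$. For $\mathcal Q\in V_v$, the tensor $\boldsymbol\Pi_v\mathcal Q$ is constant on $z_2z_3z_4=1/\zeta$, away from poles.

By (8), $\mathbf P_v^{(4)}$ is invertible at all but finitely many points of the circle. Therefore, for every matrix $\mathbf X$ in the span $W_v\subseteq\operatorname{Sym}^2(\mathbb C^s)$ of the slices of tensors in $V_v$,
$$\mathbf P_v^{(2)}(z_2)\,\mathbf X\,\mathbf P_v^{(3)}(z_3)^{\mathrm T}\ \text{ depends only on }z_2z_3 .\tag{13}$$

*Step 6: a common eigenvector.* Let $W_v^\perp$ be the space of quadratic forms that annihilate $W_v$. Their products with linear forms annihilate $V_v$.

These products span at least $(s/3)\dim W_v^\perp$ dimensions. To see this, take a basis of $W_v^\perp$ with distinct leading monomials and multiply it by the $s$ variables. A cubic monomial occurs at most three times as a leading monomial. It follows that
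$$\dim W_v^\perp\le3\cdot123\,\delta/s=10701K .$$

Bases of all the spaces $W_v^\perp$ thus contain at most $10701K^2<s$ quadratic forms in $s$ variables. They have a common zero $\mathbf h\in\mathbb C^s\setminus\{\mathbf 0\}$, so $\mathbf h\mathbf h^{\mathrm T}\in W_v$ for every $v\le K_0$. From (13) and $\mathbf P_v^{(i)}(1)=\mathbf I_s$ we obtain, as identities of meromorphic functions,
$$\mathbf P_v^{(2)}(z_2)\mathbf h\otimes\mathbf P_v^{(3)}(z_3)\mathbf h=\mathbf P_v^{(2)}(z_2z_3)\mathbf h\otimes\mathbf h=\mathbf h\otimes\mathbf P_v^{(3)}(z_2z_3)\mathbf h .$$
The second equality gives $\mathbf P_v^{(2)}\mathbf h=\mathbf P_v^{(3)}\mathbf h=\varphi_v\mathbf h$ for a regular scalar function with $\varphi_v(1)=1$. The first then gives $\varphi_v(z_2)\varphi_v(z_3)=\varphi_v(z_2z_3)$.

Differentiating at $z_3=1$ yields $z\varphi_v'=n_v\varphi_v$ with $n_v=\varphi_v'(1)$. Since $\varphi_v$ is single-valued on the circle, $n_v$ is an integer and $\varphi_v=z^{n_v}$.

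Finally, choose a constant vector $\mathbf k$ with $\mathbf k^{\mathrm T}\mathbf h=1$, and put $\mu_v=\mathbf k^{\mathrm T}\mathbf P_v^{(2)}\mathbf h$ for all $v\le K$. By (8), this is a regular solution of (6), and $\mu_v=z^{n_v}$ for $v\le K_0$. Lemma IV.1(3) gives $\theta\in D$. □

### D. Proof of Theorem II.1

Apply Proposition III.1 to the cubics and the integer $E$ of Section IV-B. Put
$$\mathcal T(\theta)=\mathbf C^{\otimes4}\mathcal F_\theta+\mathcal W,\qquad R=4J+2N+4Ks .$$
The tensor $\mathcal T(\theta)$ is affine in $\theta$ with rational coefficients, and it is the cumulant of a real system of order at most one.

If $\theta\in D$, then Lemma IV.2 and Proposition III.1(a) give $\operatorname{rk}(\mathcal T(\theta))\le R$. If $\operatorname{rk}_{\mathcal O}(\mathcal T(\theta))\le R+\Delta=4J+E$, then Propositions III.1(b) and IV.3 give $\theta\in D$. All steps of the construction are effective. □

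## V. Consequences for BSI

### A. Number of inputs, order and minimality

Let $D\subseteq\mathbb Z$ be the halting set. For a given $\Delta$, let $M$, $R$ and $\mathcal T(\theta)$ be as in Theorem II.1.

**Corollary V.1.** *Consider rational cumulants of real systems with $M$ outputs and order at most one. No algorithm computes their rank within an additive error $\Delta/2$, for any notion of rank between $\operatorname{rk}_{\mathcal O}$ and $\operatorname{rk}$. Deciding whether $\operatorname{rk}(\mathcal T)\le R$ is equivalent to the halting problem.*

*Proof.* Comparing such an estimate with $R+\Delta/2$ would decide whether $\theta\in D$. Theorem II.1 also reduces $D$ to the question $\operatorname{rk}(\mathcal T)\le R$. Conversely, this question is recursively enumerable: apply Theorem I.2 to the orders $0,1,2,\dots$ in turn. □

**Corollary V.2.** *For every computable function $F:\mathbb Z\to\mathbb N$, there are infinitely many integers $\theta$ with the following property. The cumulant $\mathcal T(\theta)$ vanishes beyond lag one and has a real FIR realization with at most $R$ inputs, but every real or complex FIR realization with at most $R+\Delta$ inputs has order greater than $F(\theta)$.*

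*Proof.* Otherwise, with finitely many exceptions, $\theta\in D$ would be equivalent to the existence of a realization with at most $R+\Delta$ inputs and order at most $F(\theta)$. By Theorem I.2, $D$ would be decidable. □

**Corollary V.3.** *No algorithm decides whether a real FIR system, given by real algebraic taps and kurtoses, has the fewest inputs among all real FIR systems with the same cumulant.*

*Proof.* Suppose that such a test exists, and start from the rational system that generates $\mathcal T(\theta)$ for an integer $\theta$. While the current system is not minimal, search through the orders with Theorem I.2 until an algebraic system with fewer inputs is found. This procedure terminates and computes $\operatorname{rk}(\mathcal T(\theta))$, contradicting Corollary V.1. □

In particular, once the order is unknown, no checkable condition for minimality can be both necessary and sufficient.

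### B. Decidable cases

Both the memory and the mixed signs in Theorem II.1 are needed, as the following elementary observation shows.

**Proposition V.4.** *Consider a real or complex system with filters over $\mathcal O$.*

*(a) If its cumulant vanishes at all nonzero lags, then a memoryless system over the same field, with no more inputs, has the same cumulant.*

*(b) If all $\gamma_r$ have the same sign and the cumulant vanishes whenever a lag exceeds $L$ in absolute value, then every filter has order at most $L$.*

*Hence, for rational cumulants with finitely many nonzero lags, the existence of a realization with at most a given number of inputs is decidable if the cumulant is memoryless, or if the kurtoses are required to have one sign.*

*Proof.* For (a), the trispectrum is constant, so we may evaluate (5) at $z_1=\dots=z_4=1$. For (b), equation (4) gives
$$\sum_{m,m'}c_{mmm'm'}(0,l,l)=\sum_r\gamma_r\sum_n\|\mathbf h_r(n)\|^2\,\|\mathbf h_r(n+l)\|^2 .$$
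For $l>L$ the left-hand side is zero, so every summand on the right is zero. In both cases the order is bounded, and Theorem I.2 applies. □

## VI. Conclusions

With unrestricted filter order and kurtoses of either sign, the minimal number of inputs that explains an exact fourth-order cumulant is not computable. This holds already for cumulants of two-tap systems with a fixed, large number of outputs. The order of a minimal FIR system admits no computable bound either. A general identification method must therefore use some prior restriction, such as a bound on the order or kurtoses of one sign, or be limited to special classes of systems.

Three questions remain open here. We do not know whether undecidability persists for a single output, or when the power spectrum must also be matched. Our construction also does not settle whether uniqueness of the decomposition is decidable when the order is unknown.
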